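\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\act}{\mathfrak{a}}
\DeclareMathOperator{\Tr}{Tr}
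\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Synchronization of SCBF equations by localized noise]{Synchronization of stochastic convective Brinkman--Forchheimer equations by strong localized L\'evy noise and its application to infinite horizon problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convective Brinkman--Forchheimer equations, synchronization by noise, localized noise, L\'evy noise, invariant measure, infinite horizon problems}
\subjclass[2020]{Primary 60H15, 37H15; Secondary 35Q35, 60G51, 93E20}

\begin{abstract}
We consider the incompressible convective Brinkman--Forchheimer equations
\[
\dd u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\dd t=f\dd t+\dd L+g\,\dd S
\]
on a torus or a smooth bounded domain in dimension two or three. Here $\mu,\beta>0$, $\alpha\geq0$, and either $r>3$, or $r=3$ and $4\beta\mu>1$. The force $f$ is bounded, $L$ is any L\'evy process in the energy space, and $S$ is an independent real symmetric L\'evy process. No moments are assumed. Suppose that the common zeros of the smooth field $g$ and of the Leray projection of $|g|^{r-1}g$ form a null set. We prove that, once $S$ is strong enough, the random flow contracts the whole phase space at any prescribed exponential rate. The condition on $g$ holds for every nonzero Fourier mode and for a generic field supported in an arbitrarily small ball, and it cannot be omitted. \emph{Thus one strong stirrer, acting in a small region, synchronizes the entire flow, however small the viscosity is when $r>3$.} The pressure carries its effect to the rest of the domain. In this regime we obtain a one-point random attractor, a unique invariant measure, exponential mixing uniformly over all initial data, and the vanishing discount limit of the infinite horizon control problem.
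\end{abstract}

\maketitle

\section{Introduction}

The convective Brinkman--Forchheimer (CBF) equations are the Navier--Stokes equations with an added linear and superlinear drag. They model flows through porous media. Let $\cO$ be the torus $\T^d=\R^d/\mathbb{Z}^d$ or a smooth bounded connected domain of $\R^d$, where $d\in\{2,3\}$. We study the stochastic (SCBF) system
\begin{equation}\label{scbf}
\left\{
\begin{aligned}
\dd u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\dd t&=f\dd t+\dd L+g\,\dd S,\\
\nabla\cdot u&=0,
\end{aligned}
\right.
\end{equation}
with $u=0$ on $\partial\cO$ in the second case. The viscosity $\mu$ and the Forchheimer coefficient $\beta$ are positive, and the Darcy coefficient $\alpha$ is nonnegative. Throughout the article,
\begin{equation}\label{range}
r>3,\qquad\text{or}\qquad r=3\ \text{ and }\ 4\beta\mu>1.
\end{equation}
The force $f$ and the L\'evy process $L$ describe the given environment of the fluid. The last term in \eqref{scbf} is a \emph{stirrer}: a fixed divergence-free field $g$, modulated by a real L\'evy process $S$.

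\subsection{Literature survey}
Well-posedness of the CBF equations in the range \eqref{range} rests on the fact that viscosity and drag together dominate convection; see \cite{HR} and, for jump noise, \cite{Mo}. Gautam and Mohan \cite{GM1,GM2} developed the theory of the associated Kolmogorov operators, following the work \cite{BDD} on the Navier--Stokes equations. In \cite{GM2} they treat L\'evy noise and show that the drag can replace exponential moment bounds.

Their uniqueness theorem for the invariant measure and their gradient bound for the resolvent both come from exponential contraction of the flow. For $r>3$, they obtain it by assuming that $\alpha$ exceeds a constant of order $\mu^{-(r-1)/(r-3)}$. For $r=3$ and $2\beta\mu\geq1$, the contraction rate is $\alpha$. In both cases the noise plays no part in the contraction. The corresponding result for the Navier--Stokes equations requires large viscosity \cite{Ma}.

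At small viscosity, unique ergodicity of the two-dimensional Navier--Stokes equations is known for suitable degenerate Gaussian \cite{HM} and pure jump \cite{PZZ} noises, and for certain noises localized in space \cite{Sh,LXZ}. It can fail for other degenerate noises \cite{NU}. The ergodicity results compare laws. They do not say that solutions driven by the same noise approach each other.

The latter property is called \emph{synchronization by noise}. For SPDEs it is known under order preservation \cite{CCLR,FGS2} or strong monotonicity \cite{Ge}, and for certain reaction--diffusion systems of gradient type \cite{GT}. General criteria that take local stability as an input are given in \cite{FGS}. The closest earlier result in spirit is that of Vorkastner \cite{Vo}, who found a degenerate double-well SDE in which synchronization depends on the strength of the noise. We are not aware of a synchronization theorem for a fluid model at small viscosity with a noise that is localized in space.

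\subsection{Difficulties and approaches}
The difference $w$ of two solutions of \eqref{scbf} is damped at a local rate comparable to $|u|^{r-1}$. A strong noise should therefore help wherever it makes $|u|$ large. There are three obstacles to turning this into a proof.

First, the stirrer may vanish outside a small ball, and the drag opposes the spreading of large velocities. For a scalar equation, the Keller--Osserman bound \cite{Ke,Os} keeps the solution bounded away from the stirrer, whatever its strength. An incompressible fluid behaves differently. Shortly after a large kick $Rg$, its velocity is close to
\[
R\big(g-\vartheta\,\mathscr{P}(|g|^{r-1}g)\big),\qquad \vartheta=\beta|R|^{r-1}t,
\]
where $\mathscr{P}$ is the Leray projection. Outside the support of $g$, the second term is the gradient of a harmonic pressure. In a connected region it therefore vanishes either identically or almost nowhere. The use of a short strong push to generate motion along the leading nonlinear term comes from control theory \cite{JK,AS,GHM}.

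Second, the kicks that produce this picture may be rare, and $w$ could hide where $u$ is small just when they occur. We show that $w$ cannot change its shape quickly without losing energy. If it has high frequencies, viscosity damps it between kicks. If not, the next kick damps it.

Third, the noise has no moments, and the estimate must hold for all initial data at once. We work at the amplitude where noise and drag balance, which we find through Pruitt's function \cite{Pr}. We then build events that depend on the noise alone and have probability bounded below by an absolute constant.

\subsection{Novelties and advantages}
Let $S$ be symmetric and independent of $L$, with Gaussian variance $q$ and L\'evy measure $\nu$. We measure its strength by the \emph{activity}
\begin{equation}\label{activity}
\act=\act(S):=q+\int_{\R}(1\wedge z^2)\,\nu(\dd z).
\end{equation}
We call $g$ \emph{admissible} if $|g|+|\mathscr{P}(|g|^{r-1}g)|>0$ almost everywhere. Our main result, Theorem \ref{main}, is the following. \emph{Assume \eqref{range}, let $g$ be admissible, and fix $L$, a bound on $f$, and $\gamma>0$. If $\act$ is large enough, then all pairs of solutions satisfy}
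\[
\|u_1(t)-u_2(t)\|_{L^2}\leq\Gamma(t)\|u_1(0)-u_2(0)\|_{L^2},\qquad\E\,\Gamma(t)^2\leq2e^{-2\gamma t},
\]
\emph{where $\Gamma$ depends only on the noise.} Its main features are these.
\begin{enumerate}
\item \textbf{No Darcy damping is needed.} We allow $\alpha=0$ and, for $r>3$, any viscosity. The contraction is produced by the noise.
\item \textbf{One localized mode suffices.} A generic smooth divergence-free field supported in a given ball is admissible. On the torus, so is every nonzero Fourier mode (Proposition \ref{admissible}).
\item \textbf{No moments are needed.} The threshold for $\act$ is the same for all symmetric L\'evy processes, whether Brownian, stable or compound Poisson.
\item \textbf{The contraction is pathwise and global.} One process $\Gamma$ works for all initial data and all forces within the given bound. This yields uniform mixing (Theorem \ref{mixing}) and the vanishing discount limit in optimal control (Theorem \ref{control}).
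\end{enumerate}
The theorem is false without a condition on $g$ (Proposition \ref{counter}). We do not estimate the threshold, which depends on $\mu$, and we make no claim for weak noise. Nor do we treat a compound Poisson stirrer whose jumps grow while their rate stays fixed, since its activity remains bounded.

\subsection{Organization of the article}
Section \ref{secframe} introduces the spaces and operators, and Section \ref{secwell} the noise and the solutions. In Section \ref{secagit} we show that the stirrer sets almost the whole domain in fast motion. Section \ref{secmain} contains the main theorem and its consequences. Section \ref{seccontrol} treats the control problem. Admissible fields are constructed in Appendix \ref{appendix}.

\section{Mathematical framework}\label{secframe}

\subsection{Function spaces}
Let $\cV$ be the space of smooth divergence-free fields on $\cO$. They are required to have compact support when $\cO$ is a bounded domain. On the torus their mean may be nonzero. Let $\HH$ and $\VV$ be the closures of $\cV$ in $L^2$ and $H^1$, and let $\mathscr{P}:L^2\to\HH$ be the orthogonal projection.

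We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, $\|\cdot\|_p$ for the norm of $L^p$, and $\|u\|_{\VV}^2=\|u\|^2+\|\nabla u\|^2$. The embedding $\VV\subset\HH$ is compact. We set $\XX=\VV\cap L^{r+1}$, so that $\XX\subset\HH\subset\XX'$, and
\[
\mathscr{E}=L^2_{\rm loc}(\VV)\cap L^{r+1}_{\rm loc}(L^{r+1})
\]
for the corresponding space of paths. The Lebesgue measure of a set $A$ is denoted by $|A|$.

\subsection{Linear, bilinear and nonlinear operators}
For $u,v\in\XX$, define
\[
\langle\cA u,v\rangle=(\nabla u,\nabla v),\qquad
\langle\cB(u),v\rangle=\int_{\cO}(u\cdot\nabla)u\cdot v\,\dd x,\qquad
\langle\cC(u),v\rangle=\int_{\cO}|u|^{r-1}u\cdot v\,\dd x,
\]
and $F(u)=\mu\cA u+\cB(u)+\alpha u+\beta\cC(u)$. For $u\in\cV$ these are elements of $\HH$; in particular, $\cC(u)=\mathscr{P}(|u|^{r-1}u)$. Since $\|\cB(u)\|_{\VV'}\leq\|u\|_4^2$ and $r\geq3$, the map $F$ is continuous from $\mathscr{E}$ to $L^2_{\rm loc}(\VV')+L^{(r+1)/r}_{\rm loc}(L^{(r+1)/r})$.

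The next estimate is a form of the usual monotonicity inequality \cite{HR,Mo}, in which the drag term is retained.

\begin{lemma}\label{mono}
There are $c_0,\varrho>0$ such that, for $u_1,u_2\in\XX$, with $w=u_1-u_2$ and $m=\frac12(|u_1|^{r-1}+|u_2|^{r-1})$,
\begin{equation}\label{monoeq}
\langle F(u_1)-F(u_2),w\rangle\geq c_0\Big(\|w\|_{\VV}^2+\int_{\cO}m|w|^2\dd x\Big)-\varrho\|w\|^2.
\end{equation}
Moreover, $\int_{\cO}m|w|^2\dd x\geq2^{1-r}\|w\|_{r+1}^{r+1}$.
\end{lemma}

\begin{proof}
Pointwise, we have $|u_1|+|u_2|\leq2m^{1/(r-1)}$, which gives the last assertion, and
\[
(|u_1|^{r-1}u_1-|u_2|^{r-1}u_2)\cdot w=m|w|^2+\tfrac12(|u_1|^{r-1}-|u_2|^{r-1})(|u_1|^2-|u_2|^2)\geq m|w|^2.
\]
Integration by parts gives
\[
|\langle\cB(u_1)-\cB(u_2),w\rangle|=\Big|\int_{\cO}(w\cdot\nabla)w\cdot\frac{u_1+u_2}{2}\dd x\Big|\leq\|\nabla w\|\Big(\int_{\cO}m^{\frac2{r-1}}|w|^2\dd x\Big)^{1/2}.
\]
For $r>3$, use Young's inequality and $m^{2/(r-1)}\leq\beta\mu m+C$. For $r=3$, use that the form $\mu X^2-XY+\beta Y^2$ is positive definite when $4\beta\mu>1$.
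\end{proof}

\subsection{Admissible fields}
\begin{definition}
A field $g\in\cV$ is \emph{admissible} if $|g|+|\cC(g)|>0$ almost everywhere in $\cO$.
\end{definition}

Let $B$ be an open ball whose closure lies in $\cO$, of radius less than $\frac12$ if $\cO=\T^d$. Let $\cV_B$ be the Fr\'echet space of fields in $\cV$ supported in $\overline B$. The following result is proved in Appendix \ref{appendix}.

\begin{proposition}\label{admissible}
\begin{enumerate}
\item On the torus, every nonzero real-analytic $g\in\cV$ is admissible.
\item A field $g\in\cV_B$ is admissible if $g\neq0$ almost everywhere in $B$ and $\int_B|g|^{r-1}g\,\dd x\neq0$.
\item The fields in \textup{(2)} form a dense $G_\delta$ subset of $\cV_B$.
\end{enumerate}
\end{proposition}

\section{The SCBF system perturbed by L\'evy noise}\label{secwell}

Projecting \eqref{scbf} onto $\HH$, we obtain
\begin{equation}\label{abstract}
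\dd Y+F(Y)\dd t=f\dd t+\dd L+g\,\dd S.
\end{equation}

\subsection{Stochastic setting}
Let $W$ be a cylindrical Wiener process on $\HH$ and $Q$ a nonnegative trace class operator. Let $\pi$ be an independent Poisson random measure with intensity $\dd t\,\lambda(\dd z)$ on a space $Z$, and $\widetilde\pi$ its compensated version. Given a measurable $G:Z\to\HH$ with $\int_Z(1\wedge\|G\|^2)\dd\lambda<\infty$, we put $L=M+J$, where
\[
M(t)=\sqrt Q\,W(t)+\int_0^t\!\!\int_{\|G\|\leq1}G(z)\widetilde\pi(\dd s,\dd z),\qquad
J(t)=\int_0^t\!\!\int_{\|G\|>1}G(z)\pi(\dd s,\dd z).
\]
Every L\'evy process in $\HH$ has this form, up to a drift that can be included in $f$. The process $S$ is independent of $L$ and satisfies
\[
\E e^{i\xi S(t)}=e^{-t\Psi(\xi)},\qquad\Psi(\xi)=\frac{q\xi^2}{2}+\int_{\R}(1-\cos\xi z)\nu(\dd z).
\]
Its activity $\act$ is given by \eqref{activity}.

\begin{hypothesis}\label{hyp}
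The field $g$ is admissible, $\act\geq1$, and, for a fixed $K\geq1$,
\[
\Tr Q+\int_{\|G\|\leq1}\|G\|^2\dd\lambda\leq K\act,\qquad\lambda(\|G\|>1)\leq K.
\]
A \emph{force} is a measurable function $f:\R\to\HH$ with $\|f(t)\|\leq K$ for all $t$.
\end{hypothesis}

Any fixed $L$ satisfies these bounds for some $K$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\cO,\mu,\alpha,\beta,r,g$ and $K$.

\subsection{Well-posedness result}
For a given realization of the noise, a \emph{solution} on $[s,\infty)$ is a c\`adl\`ag $\HH$-valued path in $\mathscr{E}$ that satisfies the integral form of \eqref{abstract} in $\XX'$.

We use two standard tools. The first is It\^o's formula for $\|\cdot\|^2$. It holds for adapted processes with paths in $\mathscr{E}$, drift in $L^2_{\rm loc}(\VV')+L^{(r+1)/r}_{\rm loc}(L^{(r+1)/r})$, and a locally square integrable $\HH$-valued martingale part \cite{GS}. Its deterministic case and Lemma \ref{mono} show that the difference $w$ of two solutions with forces $f_1,f_2$ satisfies
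\begin{equation}\label{diff}
\frac12\frac{\dd}{\dd t}\|w\|^2+c_0\Big(\|w\|_{\VV}^2+\int_{\cO}m|w|^2\dd x\Big)\leq\varrho\|w\|^2+(f_1-f_2,w).
\end{equation}
In particular, $X=\|w\|^2$ obeys $X'+cX^{(r+1)/2}\leq C$. Hence, whatever the data at time $s$,
\begin{equation}\label{down}
\|w(s+t)\|\leq C\big(1+t^{-\frac1{r-1}}\big),\qquad t>0.
\end{equation}

The second tool is the existence theorem for monotone evolution equations \cite[Chapter 2]{Li}. By Lemma \ref{mono}, it provides a unique solution $v\in\mathscr{E}\cap C(\HH)$ of $v'+F(z+v)=k$. Here the initial value is any element of $\HH$, $z\in\mathscr{E}$, and $k$ lies in the space of drifts above.

The following is essentially known \cite{Mo,GM2}. We include the proof because we need all solutions outside a single null set.

\begin{proposition}\label{wellposed}
Almost surely, for every initial time, every initial value in $\HH$ and every force, \eqref{abstract} has a unique solution. It is adapted whenever the initial value and the force are.
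\end{proposition}

\begin{proof}
Uniqueness follows from \eqref{diff}. Let $M_n$ be the projection of $M$ onto the first $n$ vectors of an orthonormal basis of $\HH$ contained in $\cV$. Taking $z=M_n$, we solve $\dd Y_n+F(Y_n)\dd t=\dd M_n$ pathwise, with $Y_n(0)=0$. It\^o's formula, Lemma \ref{mono}, and the Davis and Gronwall inequalities give
\[
\E\Big[\sup_{[0,T]}\|Y_n-Y_k\|^2+\int_0^T\big(\|Y_n-Y_k\|_{\VV}^2+\|Y_n-Y_k\|_{r+1}^{r+1}\big)\dd t\Big]\leq C_T\,\E\|M_n(T)-M_k(T)\|^2.
\]
The limit $Y_0$ solves $\dd Y_0+F(Y_0)\dd t=\dd M$. Between jumps of $J$, the required solution is $Y_0+gS+v$, where $v'+F(Y_0+gS+v)=F(Y_0)+f$. At each jump of $J$ we restart this equation from the new value.
\end{proof}

\section{Agitation of the domain by a single mode}\label{secagit}

\subsection{The rescaled system}
The function
\[
\mathsf{H}(\Lambda)=q\Lambda^{-2}+\int_{\R}(1\wedge\Lambda^{-2}z^2)\nu(\dd z)
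\]
is continuous and nonincreasing, and $\mathsf{H}(1)=\act\geq1$. Let $\Lambda\geq1$ solve $\mathsf{H}(\Lambda)=\Lambda^{r-1}$, and put $\tau=\Lambda^{1-r}$. Since $\mathsf{H}(\Lambda)\geq\act\Lambda^{-2}$ and $r\geq3$,
\begin{equation}\label{tau}
\Lambda^{r+1}\geq\act,\qquad\tau\leq\act^{-\frac{r-1}{r+1}},\qquad\Lambda\tau\leq\tau^{1/2}.
\end{equation}

Set $y(s)=\Lambda^{-1}Y(\tau s)$. We rescale $S$, $M$ and $J$ in the same way, replace $f$ by $\tau\Lambda^{-1}f(\tau\,\cdot)$, and keep the same letters. Then
\begin{equation}\label{rescaled}
\begin{gathered}
\dd y+F_\tau(y)\dd s=f\dd s+\dd M+\dd J+g\,\dd S,\\
F_\tau(y)=\beta\cC(y)+\Lambda\tau\,\cB(y)+\tau(\mu\cA y+\alpha y).
\end{gathered}
\end{equation}
After rescaling, $\act(S)=1$, $\E\|M(s)\|^2\leq Ks$, $\|f\|\leq K\tau$, and $J$ jumps at rate at most $K\tau$. With $w=y_1-y_2$ and $m=\frac12(|y_1|^{r-1}+|y_2|^{r-1})$, inequality \eqref{monoeq} becomes
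\begin{equation}\label{monotau}
\langle F_\tau(y_1)-F_\tau(y_2),w\rangle\geq c_0\Big(\tau\|w\|_{\VV}^2+\int_{\cO}m|w|^2\dd x\Big)-\varrho\tau\|w\|^2.
\end{equation}
In the rest of this section, a solution means a solution of \eqref{rescaled} with any force.

\subsection{Comparison with a smooth path}
\begin{lemma}\label{compare}
Let $a,b$ be $\sigma(S)$-measurable times with $1\leq b-a\leq(\varrho\tau)^{-1}$, where $a\geq0$ takes finitely many values. Let $\chi$ be a $\sigma(S)$-measurable Lipschitz path in a fixed finite-dimensional subspace of $\cV$, with $\chi(a)=0$. Put
\[
\phi(s)=(S(s)-S(a))g+\chi(s),\qquad\rho=\int_a^b\|\chi'+F_\tau(\phi)\|\dd s.
\]
There is an event of conditional probability at least $\frac56$ given $S$ with the following property. On this event, if $J$ has no jump in $[a,b]$, then every solution on $[a,b]$ satisfies
\begin{equation}\label{compareeq}
\sup_{[a+1,b]}\|y-\phi\|^2+\int_{a+1}^b\|y-\phi\|_{r+1}^{r+1}\dd s\leq C(\rho^2+b-a).
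\end{equation}
The event is determined by $a,b,\chi$ and the increments of $S$ and $M$ on $[a,b]$.
\end{lemma}

\begin{proof}
Let $\bar y$ solve \eqref{rescaled} with $f=0$, $J=0$ and $\bar y(a)=0$. The difference $e=\bar y-\phi$ vanishes at time $a$ and satisfies
\[
\dd e+[F_\tau(\bar y)-F_\tau(\phi)]\dd s=-[\chi'+F_\tau(\phi)]\dd s+\dd M.
\]
By independence, $M$ remains a martingale when the whole path of $S$ is added to the initial $\sigma$-field. It\^o's formula and \eqref{monotau} give, for $s\in[a,b]$,
\[
\|e(s)\|^2+c\int_a^s\|e\|_{r+1}^{r+1}\leq2\varrho\tau\int_a^s\|e\|^2+2\rho\sup_{[a,s]}\|e\|+2\int_a^s(e_-,\dd M)+[M]_s-[M]_a.
\]
After localization, the Davis, Young and Gronwall inequalities yield
\[
\E\Big[\sup_{[a,b]}\|e\|^2+\int_a^b\|e\|_{r+1}^{r+1}\dd s\,\Big|\,S\Big]\leq C(\rho^2+b-a).
\]
We take the event on which the quantity inside the expectation is at most six times this bound.

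Now let $y$ be any solution, and suppose that $J$ has no jump in $[a,b]$. By \eqref{monotau} and Young's inequality,
\[
\frac{\dd}{\dd s}\|y-\bar y\|^2+c\|y-\bar y\|_{r+1}^{r+1}\leq C.
\]
As in \eqref{down}, we get $\|y-\bar y\|\leq C$ on $[a+1,b]$. Integration then gives $\int_{a+1}^b\|y-\bar y\|_{r+1}^{r+1}\dd s\leq C(b-a)$, and \eqref{compareeq} follows.
\end{proof}

\subsection{Bursts of the stirrer}
The next lemma finds a sudden large increment of $S$, before which $S$ is bounded. It is essential that the probability does not depend on the size of the increment.

\begin{lemma}\label{burst}
Let $R_0\geq4$ and $\delta=1/\lceil R_0^r\rceil$. There are constants $T_0,D_0$, depending only on $R_0$ and $r$, such that the following holds for every symmetric L\'evy process $S$ of activity $1$. There are a number $T\in[3,T_0]$ and an event $E_S$ with $\PP(E_S)\geq2^{-12}$, on which there are times $a,\theta$ such that
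\begin{enumerate}
\item $a\geq T/3$, $\ a+1\leq\theta\leq a+1+\delta$, and $\theta+1\leq T$;
\item $|S|\leq D_0$ on $[0,\theta)$;
\item $|S-S(a)|\leq2$ on $[a,a+1]$, and $|S-S(a)|\leq R_0+2$ on $[a+1,\theta)$;
\item $|S(\theta)-S(a)|\geq R_0/2$, and $|S-S(\theta)|\leq2$ on $[\theta,\theta+1]$.
\end{enumerate}
The event and the times are determined by $S|_{[0,T]}$, and $a$ takes finitely many values.
\end{lemma}

\begin{proof}
Call $[s,s+1]$ \emph{quiet} if $|S-S(s)|<2$ throughout it. Call $[s,s+\delta]$ \emph{active} if $|S-S(s)|\geq R_0$ somewhere in it, and let $\mathsf{p}$ be the probability of this event.

Jumps of size larger than $1$ have rate at most $1$. The rest of $S$ is an independent martingale with variance at most $1$ per unit time. By Doob's inequality, a unit interval is quiet with probability at least $\frac3{4e}>\frac14$, and $\mathsf{p}\leq2\delta\leq\frac12$.

\smallskip
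\noindent\textbf{Step 1:} \emph{A lower bound for $\mathsf{p}$.} Since $1-\frac{\sin z}{z}\geq\frac17(1\wedge z^2)$, we have $\int_0^1\Psi(\xi)\dd\xi\geq\frac17$. Choose $\xi\in[0,1]$ with $\Psi(\xi)\geq\frac17$. For $t\leq1$,
\[
\frac t8\leq1-e^{-t\Psi(\xi)}=\E\big[1-\cos\xi S(t)\big]\leq\frac t{16}+2\,\PP\big(|S(t)|\geq\sqrt{t/8}\big).
\]
By symmetry, $\PP(S(t)\geq\sqrt{t/8})\geq t/64$. Divide $[0,\delta]$ into $k=\lceil8R_0^2/\delta\rceil$ equal parts. Independence of the increments gives
\[
\mathsf{p}\geq\PP(S(\delta)\geq R_0)\geq\Big(\frac{\delta}{64k}\Big)^k.
\]
Thus $n:=\lceil1/\mathsf{p}\rceil$ and $T:=3+2n\delta$ are bounded in terms of $R_0$ and $r$.

\smallskip
\noindent\textbf{Step 2:} \emph{Construction of the event.} Let $W_i=[1+i\delta,1+(i+1)\delta]$ for $i\geq0$. For $n\leq j<2n$, put
\[
a_j=1+j\delta,\qquad\theta_j=\inf\{s\geq a_j+1:|S(s)-S(a_j+1)|\geq R_0\}.
\]
Let $A_j$ be the event that
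\begin{itemize}
\item the intervals $[0,1]$, $[a_j,a_j+1]$ and $[\theta_j,\theta_j+1]$ are quiet;
\item none of $W_0,\dots,W_{j-1}$ is active, and $[a_j+1,a_j+1+\delta]$ is active.
\end{itemize}
By the strong Markov property, $\PP(A_j)\geq4^{-3}\mathsf{p}(1-\mathsf{p})^j$.

A quiet interval contains no active one, because $R_0\geq4$. Hence, on $A_j$, the first active $W_i$ has index $j+1/\delta$. In particular, the events $A_j$ are disjoint. Let $E_S$ be their union. Since $\mathsf{p}\leq\frac12$,
\[
\PP(E_S)\geq4^{-3}\,n\mathsf{p}\,(1-\mathsf{p})^{2/\mathsf{p}+2}\geq4^{-6}.
\]
On $A_j$ take $a=a_j$ and $\theta=\theta_j$. Properties (1), (3) and (4) follow from the definitions. Finally, $|S|\leq4+(2n+1)R_0$ on $[0,\theta)$, which is (2).
\end{proof}

\subsection{The action of the pressure}
We now use admissibility to show that a burst makes every solution large outside a set of small measure.

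\begin{proposition}\label{agitation}
For every $\epsilon>0$ there are constants $b_0,C_0,T_0,\tau_0>0$, independent of the laws of $S$ and $L$, with the following property. If $\tau\leq\tau_0$, there are $T\in[3,T_0]$ and an event $E$, determined by the noise on $[0,T]$, with $\PP(E)\geq2^{-13}$. On $E$ there are a time $s_1\in[1+T/3,T]$ and an interval $I\subset[1,s_1]$ of positive length such that every solution on $[0,T]$ satisfies
\begin{gather}
\int_1^{s_1}\!\!\int_{\cO}|y|^{r-1}\dd x\,\dd s\leq C_0,\label{upper}\\
\big|\{x\in\cO:|y(s,x)|^{r-1}<b_0/|I|\}\big|\leq\epsilon\qquad\text{for all }s\in I.\label{lower}
\end{gather}
\end{proposition}

\begin{proof}
Write $\psi=\cC(g)$. We shall choose $\psi_0\in\cV$, $\vartheta_0\in(0,1]$ and $R_0\geq4$, subject to
\[
\|\psi-\psi_0\|\leq1,\qquad\vartheta_0\|\psi_0\|_{C^2}\leq1,\qquad\beta(R_0/2)^{r-1}\geq1.
\]
The constants $C$ below do not depend on these choices. Let $T_0,T,E_S,a,\theta$ be given by Lemma \ref{burst}, and assume $\varrho\tau T_0\leq1$. We work on $E_S$.

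\smallskip
\noindent\textbf{Step 1:} \emph{An approximate solution.} Put
\[
R=S(\theta)-S(a),\qquad\vartheta(s)=\beta|R|^{r-1}(s-\theta)_+,\qquad s_1=\theta+\frac{\vartheta_0}{\beta|R|^{r-1}}.
\]
Then $1+T/3\leq s_1\leq\theta+1\leq T$. We apply Lemma \ref{compare} on $[a,s_1]$ with $\chi(s)=-R\vartheta(s)\psi_0$.

We have $\|F_\tau(zg)\|\leq C(1+|z|^r)$ for $z\in\R$, and $\delta R_0^r\leq1$. By Lemma \ref{burst}(3), the interval $[a,\theta)$ therefore contributes at most $C$ to $\rho$. On $[\theta,s_1]$,
\[
\frac{\phi}{R}=g-\vartheta\psi_0+\frac{S-S(\theta)}{R}\,g.
\]
Hence $\|\phi/R\|_{C^2}\leq C$ and $\|\cC(\phi/R)-\psi\|\leq C\|\phi/R-g\|\leq C(\vartheta_0+R_0^{-1})$. By homogeneity of $\cC$,
\[
\chi'+F_\tau(\phi)=\beta|R|^{r-1}R\,\big(\cC(\phi/R)-\psi_0\big)+\Lambda\tau\,\cB(\phi)+\tau(\mu\cA\phi+\alpha\phi).
\]
By \eqref{tau}, the last two terms have norm at most $C\tau^{1/2}|R|^r$. Integrating over $[\theta,s_1]$, we find
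\begin{equation}\label{rho}
\rho\leq C+C|R|\vartheta_0\big(\|\psi-\psi_0\|+\vartheta_0+R_0^{-1}+\tau^{1/2}\big)\leq C|R|.
\end{equation}

We also apply Lemma \ref{compare} on $[0,\theta]$, with $\chi=0$. Let $E$ be the part of $E_S$ on which both events from that lemma occur and $J$ has no jump in $[0,T]$. If $K\tau T_0\leq\frac16$, then $\PP(E)\geq\frac12\PP(E_S)\geq2^{-13}$. On $E$, estimates \eqref{compareeq} and \eqref{rho} show that every solution satisfies
\begin{equation}\label{profile}
\Big\|\frac{y(s)}{R}-g+\vartheta(s)\psi\Big\|\leq C\vartheta_0\big(\|\psi-\psi_0\|+\vartheta_0+\tau^{1/2}\big)+\frac C{R_0},\qquad s\in[\theta,s_1].
\end{equation}

\smallskip
\noindent\textbf{Step 2:} \emph{Choice of the constants and proof of \eqref{lower}.} By admissibility, there is $\ell>0$ such that $Z_0=\{g=0,\ |\psi|\leq2\ell\}$ has measure less than $\epsilon/2$. Let
\[
Z(\vartheta_0)=\{x:|g(x)-\vartheta\psi(x)|<\ell\vartheta_0\ \text{ for some }\vartheta\in[\vartheta_0/2,\vartheta_0]\}.
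\]
A point outside $Z_0$ lies outside $Z(\vartheta_0)$ for all small $\vartheta_0$. Hence $|Z(\vartheta_0)|\leq\epsilon/2$ for all small $\vartheta_0$.

We now choose $\psi_0$, $\vartheta_0$, $R_0$ and $\tau_0$, in this order. We require that $|Z(\vartheta_0)|\leq\epsilon/2$, that the earlier conditions hold, and that the right-hand side of \eqref{profile} is at most $\ell\vartheta_0\sqrt{\epsilon/8}$.

Let $I=\{s:\vartheta_0/2\leq\vartheta(s)\leq\vartheta_0\}$. For $s\in I$, Chebyshev's inequality gives $|y(s)/R-g+\vartheta(s)\psi|\leq\ell\vartheta_0/2$ outside a set of measure $\epsilon/2$. Thus $|y(s)|\geq\ell\vartheta_0|R|/2$ outside a set of measure $\epsilon$. Since $|I|=\vartheta_0/(2\beta|R|^{r-1})$, this proves \eqref{lower} with
\[
b_0=\frac{\vartheta_0}{2\beta}\Big(\frac{\ell\vartheta_0}{2}\Big)^{r-1}.
\]

\smallskip
\noindent\textbf{Step 3:} \emph{Proof of \eqref{upper}.} On $[0,\theta)$ we have $|S|\leq D_0$. The second application of Lemma \ref{compare} therefore bounds $\int_1^\theta\|y\|_{r+1}^{r+1}\dd s$ in terms of $D_0$ and $T_0$. This controls the part of \eqref{upper} over $[1,\theta]$.

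On $[\theta,s_1]$ we use the path $\phi$ from Step 1. Since $|\phi|\leq C|R|$,
\[
|y|^{r-1}\leq C\big(|R|^{r-1}+R^{-2}|y-\phi|^{r+1}\big).
\]
Now $|R|^{r-1}(s_1-\theta)\leq1/\beta$, while \eqref{compareeq} and \eqref{rho} give $\int_\theta^{s_1}\|y-\phi\|_{r+1}^{r+1}\dd s\leq CR^2$. The part over $[\theta,s_1]$ is thus at most $C$, however large $|R|$ is.
\end{proof}

\section{Synchronization: Main result}\label{secmain}

\begin{theorem}\label{main}
Assume \eqref{range} and Hypothesis \ref{hyp}, and let $\gamma>0$. There is $\act_0$, depending only on $\cO,\mu,\alpha,\beta,r,g,K$ and $\gamma$, such that the following holds when $\act\geq\act_0$. There is a positive process $\Gamma$, adapted to the noise, with
\begin{equation}\label{gamma}
\E\,\Gamma(t)^2\leq2e^{-2\gamma t}\quad\text{for all }t\geq0,\qquad\lim_{t\to\infty}\frac1t\log\Gamma(t)\leq-\gamma\quad\text{a.s.}
\end{equation}
Almost surely, for every force and every pair of solutions $Y_1,Y_2$ of \eqref{abstract} with that force,
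\begin{equation}\label{contraction}
\|Y_1(t)-Y_2(t)\|\leq\Gamma(t)\|Y_1(0)-Y_2(0)\|\qquad\text{for all }t\geq0.
\end{equation}
\end{theorem}

\subsection{A criterion for contraction}
The next lemma is deterministic and concerns the rescaled system \eqref{rescaled}.

\begin{lemma}\label{criterion}
For every $N>0$ there is $\epsilon>0$ with the following property. Given $b_0,C_0,T_0>0$, there is $\tau_1>0$ such that, for $\tau\leq\tau_1$, $s_1\in[2,T_0]$ and $I\subset[1,s_1]$, any two solutions $y_1,y_2$ of \eqref{rescaled} with the same force that satisfy \eqref{upper} and \eqref{lower} obey
\[
\|y_1(s_1)-y_2(s_1)\|\leq e^{(\varrho-N)\tau(s_1-1)}\|y_1(1)-y_2(1)\|.
\]
\end{lemma}

\begin{proof}
The set $\{v\in\VV:c_0\|v\|_{\VV}^2\leq2N\}$ is compact in $\HH$. Choose a finite set $\mathcal{Z}\subset\cV$ such that each of its points is within distance $\frac18$ of $\mathcal{Z}$ in $\HH$. Choose $\epsilon$ so that $\sqrt\epsilon\,\|\zeta\|_\infty\leq\frac14$ for all $\zeta\in\mathcal{Z}$. Below, $o(1)$ denotes a quantity that tends to zero with $\tau$, uniformly for fixed $N,b_0,C_0,T_0$.

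Suppose that the conclusion fails, and put $w=(y_1-y_2)/\|y_1(1)-y_2(1)\|$. By \eqref{monotau},
\[
\frac{\dd}{\dd s}\Big(e^{-2\varrho\tau(s-1)}\|w\|^2\Big)\leq-2c_0\,e^{-2\varrho\tau(s-1)}\Big(\tau\|w\|_{\VV}^2+\int_{\cO}m|w|^2\dd x\Big).
\]
The function being differentiated starts at $1$ and ends above $e^{-2N\tau(s_1-1)}$. Consequently, $\|w(s)\|=1+o(1)$ on $[1,s_1]$ and, for small $\tau$,
\begin{equation}\label{small}
c_0\int_1^{s_1}\Big(\tau\|w\|_{\VV}^2+\int_{\cO}m|w|^2\dd x\Big)\dd s\leq2N\tau(s_1-1).
\end{equation}
In particular, $c_0\|w(s_*)\|_{\VV}^2\leq2N$ at some time $s_*\in[1,s_1]$. Choose $\zeta\in\mathcal{Z}$ with $\|w(s_*)-\zeta\|\leq\frac18$.

We claim that $w$ stays close to $\zeta$ on the whole interval. Test the equation for $y_1-y_2$ with $\zeta$, and move all derivatives onto $\zeta$. We use \eqref{tau} and the pointwise bounds
\[
\big||y_1|^{r-1}y_1-|y_2|^{r-1}y_2\big|\leq2r\,m|y_1-y_2|,\qquad|y_1|+|y_2|\leq2(1+m).
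\]
They give
\[
\Big|\frac{\dd}{\dd s}(w,\zeta)\Big|\leq C\|\zeta\|_{C^2}\Big(\tau^{1/2}\|w\|+\int_{\cO}m|w|\dd x\Big).
\]
By the Cauchy--Schwarz inequality, \eqref{upper} and \eqref{small},
\[
\int_1^{s_1}\!\!\int_{\cO}m|w|\dd x\,\dd s\leq\big(2NC_0T_0\tau/c_0\big)^{1/2}.
\]
Hence $(w(s)-w(s_*),\zeta)=o(1)$ for all $s\in[1,s_1]$, and
\[
\|w(s)-\zeta\|^2=\|w(s_*)-\zeta\|^2+\|w(s)\|^2-\|w(s_*)\|^2-2(w(s)-w(s_*),\zeta)\leq\tfrac1{64}+o(1).
\]

For small $\tau$ we thus have $\|w(s)-\zeta\|\leq\frac14$ and $\|w(s)\|\geq\frac34$ on $[1,s_1]$. On any set of measure at most $\epsilon$, the $L^2$ norm of $w(s)$ is then at most $\frac12$. The integral of $|w(s)|^2$ over the complement of such a set is therefore at least $\frac14$. By \eqref{lower},
\[
\int_I\int_{\cO}m|w|^2\dd x\,\dd s\geq\frac12\int_I\int_{\cO}|y_1|^{r-1}|w|^2\dd x\,\dd s\geq\frac{b_0}{8}.
\]
This contradicts \eqref{small} when $\tau$ is small.
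\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $c_*=2^{-13}$ and $N=6(\varrho+\gamma)/c_*$. Take $\epsilon$ from Lemma \ref{criterion}, then $b_0,C_0,T_0,\tau_0$ from Proposition \ref{agitation}, and then $\tau_1$ from Lemma \ref{criterion}. By \eqref{tau}, we can choose $\act_0$ so that $\act\geq\act_0$ implies
\[
\tau\leq\min\{\tau_0,\tau_1,(NT_0)^{-1}\}.
\]

We return to the original variables and put $h=\tau T$. By \eqref{diff}, the function $e^{-\varrho t}\|Y_1(t)-Y_2(t)\|$ is nonincreasing. On the event $E$, Lemma \ref{criterion} and the bound $s_1-1\geq T/3$ show that it is multiplied by at most $e^{-Nh/3}$ over $[0,h]$.

Let $E_k$ be the same event for the noise increments on $[kh,(k+1)h]$. These events are independent and have a common probability, which is at least $c_*$. Then \eqref{contraction} holds with
\[
\Gamma(t)=\exp\Big(\varrho t-\frac{Nh}{3}\sum_{0\leq k<\lfloor t/h\rfloor}\mathbf{1}_{E_k}\Big).
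\]
Since $Nh\leq1$, we have $1-e^{-2Nh/3}\geq Nh/3$. Therefore
\[
\E\,\Gamma(t)^2\leq e^{2\varrho t}\Big(1-\frac{c_*Nh}{3}\Big)^{\lfloor t/h\rfloor}\leq\exp\Big(2\varrho t-\frac{c_*N}{3}(t-h)\Big)\leq2e^{-2\gamma t}.
\]
By the strong law of large numbers, $t^{-1}\log\Gamma(t)\to\varrho-N\PP(E)/3\leq-\gamma$ almost surely.
\end{proof}

\subsection{Some consequences of Theorem \ref{main}}

\subsubsection{Strong noise}
\begin{corollary}\label{examples}
Assume \eqref{range}. Fix $L$, a bound on the forces, an admissible $g$, and $\gamma>0$. The conclusion of Theorem \ref{main} holds for all large $\sigma$ if the stirring term is independent of $L$ and has one of the following forms:
\begin{enumerate}
\item $\sigma g\,\dd S(t)$, where $S$ is symmetric and either $q>0$ or $\nu(\R)=\infty$;
\item $g\,\dd S(\sigma t)$, where $S$ is symmetric and not identically zero;
\item $\sigma\sqrt{Q_1}\,\dd W_1(t)$, where $W_1$ is a cylindrical Wiener process, $Q_1$ is of trace class, and $g$ lies in the range of $\sqrt{Q_1}$.
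\end{enumerate}
\end{corollary}

\begin{proof}
In (1) and (2), the activity tends to infinity with $\sigma$. In (3), write $g=\sqrt{Q_1}\,e$ and take $S=\sigma\|e\|^{-2}(W_1,e)$, so that $\act=\sigma^2\|e\|^{-2}$. The process $\sigma\sqrt{Q_1}W_1-gS$ is a Wiener process independent of $S$, and its covariance has trace at most $\sigma^2\Tr Q_1$. Adding it to $L$, we see that Hypothesis \ref{hyp} holds with $K$ independent of $\sigma\geq\|e\|$.
\end{proof}

\subsubsection{The invariant measure and the Kolmogorov equation}
Let $f$ be constant in time, and extend the noise to all of $\R$. Write $\Phi_{s,t}$ for the solution map from time $s$ to time $t$, and $\mathtt{P}_t\varphi(x)=\E\,\varphi(\Phi_{0,t}x)$ for the transition semigroup.

\begin{theorem}\label{mixing}
Under the assumptions of Theorem \ref{main}, let $\act\geq\act_0$ and let $f$ be constant. Then the following hold.
\begin{enumerate}
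\item There is a stationary adapted solution $Y^*$ that attracts the whole space:
\[
\E\sup_{x\in\HH}\|\Phi_{s,t}x-Y^*(t)\|^2\leq Ce^{-2\gamma(t-s-1)},\qquad t\geq s+1.
\]
\item The law $\eta$ of $Y^*(0)$ is the only invariant probability measure. For every bounded Lipschitz function $\varphi$ on $\HH$,
\begin{gather*}
\Lip(\mathtt{P}_t\varphi)\leq\sqrt2\,e^{-\gamma t}\Lip(\varphi),\qquad t\geq0,\\
\sup_{x\in\HH}\Big|\mathtt{P}_t\varphi(x)-\int_{\HH}\varphi\,\dd\eta\Big|\leq Ce^{-\gamma(t-1)}\Lip(\varphi),\qquad t\geq1.
\end{gather*}
\item Let $\mathcal{N}_2$ be the generator of $\mathtt{P}_t$ in $L^2(\HH,\eta)$, and let $\varphi$ be bounded and Lipschitz with $\int\varphi\,\dd\eta=0$. For every $\kappa\geq0$, the equation $\kappa v-\mathcal{N}_2v=\varphi$ has a bounded solution with $\Lip(v)\leq\sqrt2\,\Lip(\varphi)/(\kappa+\gamma)$.
\item We have $\eta(\|x\|>R)=O(R^{1-r})$ as $R\to\infty$.
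\end{enumerate}
\end{theorem}

\begin{proof}
Apply \eqref{down} on $[s,s+1]$, and Theorem \ref{main} to the noise after time $s+1$. This gives
\[
\E\big(\diam\Phi_{s,t}(\HH)\big)^2\leq Ce^{-2\gamma(t-s-1)}.
\]
As $s\to-\infty$, the closures of the sets $\Phi_{s,t}(\HH)$ decrease, and they shrink almost surely to a point $Y^*(t)$. The process $Y^*$ is stationary and adapted. By continuity of $\Phi_{s,t}$, it satisfies $Y^*(t)=\Phi_{s,t}Y^*(s)$. This proves (1) and the invariance of $\eta$.

The two estimates in (2) follow from Theorem \ref{main} and from (1), and the second implies uniqueness. For (3), take $v=\int_0^\infty e^{-\kappa t}\mathtt{P}_t\varphi\,\dd t$. The integral converges uniformly on $\HH$ by (2).

For (4), we allow the constants to depend on the noise. Given a large $R$, take $h=CR^{1-r}\leq1$ such that the right-hand side of \eqref{down} is at most $R/2$ at $t=h$. Let $\bar Y$ be the solution started from $0$ at time $0$, with the jumps of $L$ and $S$ of size larger than $1$ removed. It\^o's formula gives $\E\|\bar Y(h)\|^2\leq Ch$. With probability at least $1-Ch$, no jump is removed on $[0,h]$, and then $\|Y^*(h)-\bar Y(h)\|\leq R/2$. Hence $\eta(\|x\|>R)\leq Ch(1+R^{-2})$.
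\end{proof}

Part (4) shows that $\eta$ has moments of every order below $r-1$, even if the noise has none. For one-dimensional equations, the gain of $r-1$ powers in the tail was studied in \cite{SG}.

\subsubsection{The role of the drag and the pressure}
If $\beta=0$ on the torus, the mean of $Y_1-Y_2$ decays exactly at rate $\alpha$, for every additive noise. The superlinear drag is therefore needed in Theorem \ref{main}. The next example shows that a condition on $g$ is needed too. In it, the pressure vanishes.

\begin{proposition}\label{counter}
Let $\cO=\T^d$, $f=0$, $L=0$, and $g=g_0(x_1)e_2$, where $g_0$ is smooth and vanishes on an interval $(a,b)$. There are two initial values and constants $c,C>0$, independent of $S$, such that the corresponding solutions satisfy $\|Y_1(t)-Y_2(t)\|\geq ce^{-Ct}$ for all $t\geq0$, almost surely.
\end{proposition}

\begin{proof}
A field $Y=y(t,x_1)e_2$ solves \eqref{abstract} if
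\[
\dd y=(\mu y''-\alpha y-\beta|y|^{r-1}y)\dd t+g_0\,\dd S.
\]
For constant initial values, $y$ is bounded on bounded time intervals. Put $k=2/(r-1)$ and define $c_r>0$ by $\beta c_r^{r-1}=\mu k(k+1)$. The Keller--Osserman barrier
\[
\bar y(x_1)=c_r\big[(x_1-a)^{-k}+(b-x_1)^{-k}\big]
\]
satisfies $\mu\bar y''\leq\beta\bar y^r$ on $(a,b)$, where no noise acts.

Take the constant initial values $y_1(0)=\min\bar y$ and $y_2(0)=0$. The maximum principle gives $|y_i|\leq\bar y$ on $(a,b)$ for all times. The difference $w=y_1-y_2$ is nonnegative and solves $\partial_tw=\mu w''-Vw$. On the middle third $(a',b')$ of $(a,b)$, the potential $V$ is bounded independently of $S$. A second comparison gives
\[
w(t,x_1)\geq(\min\bar y)\,e^{-Ct}\sin\frac{\pi(x_1-a')}{b'-a'}\qquad\text{on }(a',b').\qedhere
\]
\end{proof}

\section{Infinite horizon optimal control problem}\label{seccontrol}

The Hamilton--Jacobi--Bellman equation in \cite{GM2} is solved for sufficiently large discount factors. Since Theorem \ref{main} is uniform in the force, it describes the value function in the opposite limit.

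Let $\mathbf{U}$ be a nonempty Borel subset of $\{v\in\HH:\|v\|\leq K\}$. A \emph{control} is a $\mathbf{U}$-valued process $U$ that is predictable for the filtration generated by $(L,S)$. It enters \eqref{abstract} as the force, $f=U$. Let $\varphi:\HH\to\R$ be bounded and Lipschitz, and let $\mathsf{h}:\mathbf{U}\to\R$ be bounded and measurable. For the solution $Y$ started from $x$, define
\begin{gather*}
\mathcal{J}_T(x,U)=\E\int_0^T[\varphi(Y)+\mathsf{h}(U)]\dd t,\\
\mathfrak{V}_\kappa(x)=\inf_U\E\int_0^\infty e^{-\kappa t}[\varphi(Y)+\mathsf{h}(U)]\dd t.
\end{gather*}

\begin{theorem}\label{control}
Under the assumptions of Theorem \ref{main}, let $\act\geq\act_0$. Then $\Lip(\mathfrak{V}_\kappa)\leq\sqrt2\,\Lip(\varphi)/(\kappa+\gamma)$ for every $\kappa>0$. Moreover, there are constants $\bar c$ and $C_1$ such that, for all $x\in\HH$ and $\kappa\in(0,1]$,
\[
\inf_U\limsup_{T\to\infty}\frac{\mathcal{J}_T(x,U)}{T}=\bar c,\qquad|\kappa\mathfrak{V}_\kappa(x)-\bar c|\leq C_1\sqrt\kappa.
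\]
\end{theorem}

\begin{proof}
The Lipschitz bound follows from Theorem \ref{main}, by using the same control for two initial values. In the rest of the proof, constants may depend on $\varphi$, $\mathsf{h}$ and $\gamma$.

By \eqref{down} and Theorem \ref{main}, two solutions with the same control on $[s,\infty)$ satisfy
\begin{equation}\label{forget}
\E\int_s^\infty|\varphi(Y_1)-\varphi(Y_2)|\dd t\leq C_2,
\end{equation}
whatever their values at time $s$. Put $v_T=\inf_U\mathcal{J}_T(0,U)$. Concatenating two controls and using \eqref{forget}, we get $v_{T+T'}\leq v_T+v_{T'}+C_2$. Conversely, once the noise on $[0,T]$ is fixed, $U(T+\cdot)$ is a control for the shifted noise. Hence \eqref{forget} also gives $v_{T+T'}\geq v_T+v_{T'}-C_2$.

By Fekete's lemma, $\bar c=\lim_{T\to\infty}v_T/T$ exists and $|v_T-\bar cT|\leq C_2$. Thus
\begin{equation}\label{below}
\mathcal{J}_T(x,U)\geq\bar cT-2C_2\qquad\text{for all }x,\ U\text{ and }T.
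\end{equation}
Given $T_1\geq1$, choose a control whose cost on $[0,T_1]$, starting from $0$, is at most $v_{T_1}+1$. Repeat it on successive intervals of length $T_1$, each time with the shifted noise. By \eqref{forget}, the resulting control satisfies
\begin{equation}\label{above}
\mathcal{J}_T(x,U)\leq\bar cT+C\Big(\frac T{T_1}+T_1\Big)\qquad\text{for all }x\text{ and }T.
\end{equation}

Estimates \eqref{below} and \eqref{above} identify the optimal average cost. The discounted cost of a control equals $\kappa\int_0^\infty e^{-\kappa T}\mathcal{J}_T(x,U)\dd T$. Therefore
\[
-2C_2\kappa\leq\kappa\mathfrak{V}_\kappa(x)-\bar c\leq C\big(T_1^{-1}+\kappa T_1\big),
\]
and we take $T_1=\kappa^{-1/2}$.
\end{proof}

\appendix
\section{Existence of admissible fields}\label{appendix}

\begin{proof}[Proof of Proposition \ref{admissible}]
Part (1) holds because a nonzero analytic function vanishes only on a null set.

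For (2), write $|g|^{r-1}g=\cC(g)+\nabla p$ with $p\in H^1(\cO)$. On the connected open set $\cO\setminus\overline B$, we have $\cC(g)=-\nabla p$, so $p$ is harmonic there. Suppose that $\cC(g)$ vanishes on a subset of $\cO\setminus\overline B$ of positive measure. By analyticity, $p$ is constant outside $\overline B$, and hence $\int\nabla p\,\dd x=0$. The field $\cC(g)$ is then divergence-free and supported in a ball, so its integral vanishes as well. This contradicts $\int|g|^{r-1}g\,\dd x\neq0$. Thus $\cC(g)\neq0$ almost everywhere outside $B$, and $g$ is admissible.

For (3), center $B$ at the origin. We treat the two conditions in (2) separately and conclude by Baire's theorem. In dimension two, the third components below are omitted.

The set of $g\in\cV_B$ with $|\{g=0\}\cap B|<1/n$ is open. To see that it is dense, let $g_1=\chi(x)(-x_2,x_1,0)$, where $\chi$ is smooth, radial, positive in $B$ and zero elsewhere. For distinct $t$, the zero sets of $g+tg_1$ in $B$ are disjoint up to null sets. All but countably many of them are therefore null.

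The condition $\mathcal{I}(g):=\int|g|^{r-1}g\,\dd x\neq0$ is also open. We first find one field that satisfies it. Take $\omega\in C_c^\infty(\R)$ with $\int|\omega'|^{r-1}\omega'\neq0$; a bump that rises much faster than it falls will do. Let $\chi\geq0$ be a nonzero test function of the variables other than $x_2$, and set
\[
\Theta=\delta\,\omega(x_2/\delta)\chi,\qquad k=(\partial_2\Theta,-\partial_1\Theta,0).
\]
As $\delta\to0$, the first component of $\delta^{-1}\mathcal{I}(k)$ tends to $\int\chi^r\int|\omega'|^{r-1}\omega'\neq0$. Hence $\mathcal{I}(k)\neq0$ for small $\delta$. After a translation and a dilation, $k$ can be supported in any given ball.

Every element of $\cV_B$ is a limit of its dilates $g'$, which are supported in smaller concentric balls. Place the support of $k$ in the remaining shell. Then $\mathcal{I}(g'+tk)=\mathcal{I}(g')+t^r\mathcal{I}(k)$ vanishes for at most one $t>0$. This proves density.
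\end{proof}

\end{document}
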